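# The Weighted p-Centre and Maximal Covering Problems—Exact Algorithms for Randomly Perturbed Data

Claude

*Autonomous unpublished manuscript*

The weighted $p$-centre problem and its maximal covering variant are polynomial for each fixed $p$, but under the Exponential Time Hypothesis the degree must grow with $p$. We show that random perturbation of the data removes this growth. Fix the dimension, take $n$ arbitrary demand points with coordinates and weights in $[0,1]$, and add independent Gaussian noise of standard deviation $\sigma\le1$ to every coordinate and weight. Suppose that $\sigma$, the covering distance and the importance coefficients are within a factor $\kappa$ of 1. An optimal maximal covering is then found, with high probability, in $(p\kappa\log n)^{O(p)}n$ expected real arithmetic operations. Its optimality is certified in additional polynomial time, of degree independent of $p$. For fixed $p$ and $\kappa$, the $p$-centre problem takes linear expected time. In three or more dimensions the factor $\kappa^{O(p)}$ cannot be reduced to $\kappa^{o(p)}$ unless the randomized Exponential Time Hypothesis fails.

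## INTRODUCTION

THERE ARE two ways to ask that $p$ facilities be close to $n$ demand points. One may serve all the demand and minimize the distance, or fix the distance and serve as much demand as possible. Drezner [1] treated both in the plane.

Let demand point $i$ have location $a_i\in\mathbb R^d$, weight $w_i>0$ and importance $c_i>0$. Let $X=(x_1,\dots,x_p)$ be the facility locations. The *$p$-centre problem* is

$$\underset{X}{\text{minimize}}\ \max_i\min_j\ w_i|a_i-x_j|. \tag{1}$$

Given $F_0$, say that $x$ *covers* point $i$ if $w_i|a_i-x|\le F_0$. The locations that cover $i$ form the *ball* of $i$. The *modified $p$-centre problem*, or continuous maximal covering problem, is

$$\underset{X}{\text{maximize}}\ V(X)=\sum\{c_i : \text{some } x_j \text{ covers } i\}. \tag{2}$$

Drezner solved (1) in $O(n^{2p+1}\log n)$ time and (2) in $O(n^{2p+1})$ time. For equal weights, the bound for (1) was reduced to $n^{O(\sqrt p)}$ in the plane [2] and to $n^{O(p^{1-1/d})}$ in $\mathbb R^d$ [3]. The method of Marx and Pilipczuk [4] gives $n^{O(\sqrt p)}$ for both planar problems. Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $f(p)\,n^{o(p^{1-1/d})}$ [5].

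Drezner found his algorithm much faster on random data than its bound suggested. Zemel [6] determined the asymptotic optimal value of such instances, but this does not yield an optimal solution. We ask whether the exponent of $n$ must grow with $p$ on typical data, and answer in the smoothed model of Spielman and Teng [7].

*Definition 1: perturbed instance*

Let $\kappa\ge2$. An adversary chooses $\bar a_i\in[0,1]^d$, $\bar w_i\in[0,1]$, $\sigma,c_i\in[1/\kappa,1]$ and $F_0\in[1/\kappa,\kappa]$. The instance has

$$a_i=\bar a_i+\sigma\xi_i,\qquad w_i=|\bar w_i+\sigma\xi_i'|,$$

where all the $\xi_i'$ and all coordinates of the $\xi_i$ are independent standard normal variables. The algorithm is told $\kappa$, but not $\bar a_i$ or $\bar w_i$.

Let $d\ge2$ be fixed, and let $K$ be of order $p\kappa\log n$. We prove the following for perturbed instances.

* Problem (1) is solved in $O(n)+K^{O(p)}$ expected time, and in $O(n)+K^{O(\sqrt p)}$ in the plane (Theorem 1).
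* Problem (2) is solved in $K^{O(p)}n+(Kn)^{O(1)}$ expected time. The second term is needed only to certify optimality (Theorem 2).
* Problem (1) with up to $n/2$ outliers is solved in $K^{O(p)}n^{O(1)}$ expected time (Theorem 3).
* For $d\ge3$, the exponent $O(p)$ is best possible under randomized ETH. The same construction shows that, under ETH, the worst-case bound of [3] does not extend to unequal weights (Theorem 4).

Theorem 2 is the main result. For fixed $p$ and $\kappa$, it finds the exact optimum with high probability in $n$ times a power of $\log n$ expected operations.

The algorithm is a geometric branch and bound, in the tradition of [8], and rests on two facts. Suppose that the coverage of $m$ demand points is undecided in a cell of the search. First, after a polynomial trend is removed, the objective varies by only about $\sqrt m$ in the cell. Second, few cells come within about $\sqrt m$ of the optimum, because a statistically slight change of the data moves the optimum close to any one of them.

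The second fact is related to the isolation lemmas of Beier and Vöcking [9]. Those give an inverse polynomial gap between the two best solutions, which by itself still leaves $n^{O(1)}$ positions for each facility. Here isolation is needed at every scale. Closer in spirit are the fast maximization of a Brownian path [10] and Molchan's study of near-maxima through the position of the maximum [11].

## PRELIMINARIES

We assume $n\ge2$ and $p\le n$. Arithmetic operations, comparisons, floors and roots of polynomials of bounded degree have unit cost. Put

$$K=\lceil C_0\,p\kappa\ln n\rceil,\qquad Q=[-K,K]^d .$$

All implied constants depend on $d$ alone, and $C_0$ is chosen large after them.

An event is *negligible* if its probability is $e^{-\Omega(K)}$. By the choice of $C_0$, a union of $(nK)^{O(p)}$ negligible events is negligible. Likewise, time $(nK)^{O(p)}$ spent on a negligible event adds $O(1)$ to the expected time.

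An instance is *in range* if $a_i\in Q$ and $w_i\le K$ for all $i$. The contrary event is negligible. For an instance in range we may confine the facilities to $Q$.

We use a standard result of real algebraic geometry [12].

*Property 1:* Given $s\ge2$ polynomials of degree at most $t$ in $k$ variables, one can list all their realizable sign patterns, with an algebraic sample point for each, in $(st)^{O(k)}$ operations. The sign of a further polynomial of degree at most $t$ at a sample point can be found within the same bound.

Applied to the $n$ balls, Property 1 gives $n^{O(1)}$ candidate locations, so (2) can be solved in $n^{O(p)}$ time. Let $F(I)$ be the optimal one-centre value of a set $I$ of demand points. By Helly's theorem, the optimum of (1), with or without outliers, is $F(I)$ for some $I$ with $|I|\le d+1$. So these problems also take $n^{O(p)}$ time. We call this method, which follows [1], *enumeration*.

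In the plane we can also use the following consequence of the Disjoint Network Coverage algorithm of [4]. Consider an edge-weighted planar graph of size $N$ in which each client has its own prize and distance limit. Then $p$ vertices from a prescribed set that serve the largest total prize can be found in $N^{O(\sqrt p)}$ time. Apply this to the plane graph formed by all segments from candidates to demand points, with crossings as vertices. It solves (1) in $n^{O(\sqrt p)}$ time.

For a set $T$ of possible demand points, let $N(T)$ be the number of actual demand points in $T$. Let $c(T)$ be their total importance, and let $\lambda(T)=\mathbb E N(T)$. The next lemma is immediate from Bernstein's inequality.

*Lemma 1:*

For a fixed $T$, outside a negligible event, both $N(T)$ and $c(T)$ are within $K\sqrt{\lambda(T)+1}$ of their means. In particular,

$$\lambda(T)/2-K^2\le N(T)\le2\lambda(T)+K^2 .$$

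## THE p-CENTRE PROBLEM

For problem (1) it suffices to discard dominated demand points.

*Lemma 2:*

If $n\ge K^5$, then outside a negligible event no $p$ facilities cover $n/2$ points at $F_0=K^{-5}$.

*Proof:*

Each weight is at most $K^{-2}$ with probability at most $1/K$. By Lemma 1, at most $n/4$ points have such a weight. Every other covered point is within $K^{-3}$ of a facility.

Cut $[-K,K]$ into intervals of length $K^{-3}$. By Lemma 1, each contains the first coordinates of at most $3n/K^2$ points. Hence, for an instance in range, at most $9pn/K^2<n/4$ points are within $K^{-3}$ of a facility. □

*Theorem 1:*

There is an algorithm that always solves (1) and takes $O(n)+K^{O(p)}$ expected time on a perturbed instance. For $d=2$ the expected time is $O(n)+K^{O(\sqrt p)}$.

*Proof:*

If $n<K^5$, use the worst-case algorithms above. If the instance is not in range, use enumeration. Otherwise divide $Q$ into $K^{O(1)}$ cubes of diameter at most $K^{-11}$. In each cube retain only the points whose weight is within $K^{-4}$ of the largest weight in that cube. Solve the retained instance, and let $F'$ be its optimal value.

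Suppose that $i$ was discarded, and let $i'$ be the heaviest point in its cube. For $F\ge K^{-5}$,

$$F/w_i-F/w_{i'}\ge K^{-11}\ge|a_i-a_{i'}|.$$

So a facility covering $i'$ at value $F$ also covers $i$. If $F'\ge K^{-5}$, the solution found is therefore optimal for the whole instance. If $F'<K^{-5}$, use enumeration. In that case all points can be covered at $K^{-5}$, which is negligible by Lemma 2.

It remains to count the retained points. Condition on the locations, and consider a cube with more than $K$ points. Let $S(t)$ be the expected number of its points with weight above $t$. Choose $t$ with $S(t)=K$; then $t<K$.

On $[0,K+1]$ the logarithm of each weight density has slope at most $K^3$ in absolute value. Hence $S(t-K^{-4})\le3K$. By Chernoff bounds, outside a negligible event, some weight exceeds $t$ and at most $6K$ weights exceed $t-K^{-4}$. Thus $K^{O(1)}$ points are retained in all, and the time bounds follow. □

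## THE MODIFIED p-CENTRE PROBLEM

Dominated points cannot be discarded in (2), because every covered point contributes to the objective. We first construct a bound on $V$, then state the algorithm, and finally count the cells that it examines.

### Removing the trend

Represent demand point $i$ by $z_i=(a_i,b_i)\in\mathbb R^{d+1}$, where $b_i=(F_0/w_i)^2-|a_i|^2$. For $z=(a,b)$ put

$$v(z)=b+|a|^2,\qquad h(x,z)=v(z)-|a-x|^2=b+2a\cdot x-|x|^2 .$$

Then $x$ covers $z$ exactly when $h(x,z)\ge0$. For $x\in Q$, the function $h(x,\cdot)$ is affine with gradient $O(K)$. If $x,y\in Q$ and $a$ is within distance 1 of $Q$, then

$$|h(x,z)-h(y,z)|\le K^2\|x-y\|_\infty . \tag{3}$$

Let $Z=\{z: a\in Q,\ K^{-4}\le v(z)\le4dK^2\}$. In an instance in range, every demand point outside $Z$ is covered by every location in $Q$.

The density $f_i$ of $z_i$ is a constant multiple of

$$v^{-3/2}\sum_{\pm}\exp\left(-\frac{|a-\bar a_i|^2+(F_0v^{-1/2}\pm\bar w_i)^2}{2\sigma^2}\right).$$

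Read squared norms as sums of squares. The logarithm of each of the two terms then extends holomorphically to complex distance $K^{-6}$ from $Z$, with gradient $K^{O(1)}$. So there is $\delta=K^{-O(1)}$, with $\delta\le K^{-9}$, for which the following holds.

*Property 2:* On the complex ball of radius $K^3\delta$ about any $z_0\in Z$, each $f_i$ is holomorphic and $|f_i(z)/f_i(z_0)-1|\le1/4$. In particular, its values at two real points of this ball differ by a factor less than 2.

Lay a grid of side $\delta$ on $\mathbb R^{d+1}$. The grid cubes that meet $Z$ will be called *boxes*. Their number is $\beta=K^{O(1)}$.

For a box $B$ of volume $|B|$, let $L_1,L_2,\dots$ be the products of Legendre polynomials of degree below $K$ in each variable, orthonormal for the uniform distribution on $B$. There are $K^{d+1}$ of them, and each is bounded by $K^{O(1)}$ on $B$. Define, for $z\in B$,

$$g(z)=\frac1{|B|}\sum_l L_l(z)\sum_{i:\,z_i\in B}c_iL_l(z_i).$$

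*Definition 2: trend*

The trend $\hat V(X)$ is the integral of $g$ over the part of the boxes that $X$ covers.

*Definition 3: regular instance*

An instance is regular if:

(i) it is in range;

(ii) no $d+2$ of the $z_i$ lie on a hyperplane;

(iii) $|c(T)-\int_Tg|\le\Lambda_0\sqrt{N(T)+1}$ for every full-dimensional simplex $T$ contained in a box.

Here $\Lambda_0$ is a sufficiently large fixed power of $K$.

*Lemma 3:*

A perturbed instance is regular outside a negligible event. Regularity can be tested in $(Kn)^{O(1)}$ time.

*Proof:*

Condition (ii) holds almost surely. For (iii), fix a box $B$ and put $f=\sum c_if_i$. Then $\mathbb Eg$ is the orthogonal projection of $f$ onto the span of the $L_l$. This projection has norm $K^{O(1)}$ in the supremum norm.

By Property 2 and Cauchy's estimates, a Taylor polynomial of degree below $K$ approximates $f$ on $B$ within $O(2^{-K}n/|B|)$. Hence $|\mathbb Eg-f|\le1/|B|$. Applying Bernstein's inequality to each coefficient of $g$ gives, outside a negligible event,

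$$|g-f|\le K^{O(1)}\sqrt{\lambda(B)+1}\,/\,|B|\quad\text{on }B.$$

For $T\subseteq B$ we have $\lambda(B)|T|/|B|\le2\lambda(T)$. Therefore

$$\left|\int_Tg-\mathbb Ec(T)\right|\le K^{O(1)}\sqrt{\lambda(T)+1}.$$

Now round and slightly shift the $d+2$ half-spaces that define a simplex $T\subseteq B$. This gives polytopes $T^-\subseteq T\subseteq T^+\subseteq B$, from a fixed family of size $n^{O(1)}$, with $|T^+\setminus T^-|\le|B|/(2n)$. Then $\lambda(T^+\setminus T^-)\le1$. Apply Lemma 1 to the whole family. Simultaneously for all simplices, we obtain

$$|c(T)-\mathbb Ec(T)|=O\big(K\sqrt{\lambda(T)+1}\big),\qquad \lambda(T)=O(N(T)+K^2).$$

This proves (iii).

To test (iii), take the $(d+1)(d+2)$ vertex coordinates of $T$ as variables. The signs of $O(n)$ determinants decide which $z_i$ lie in $T$. For each orientation of $T$, the integral $\int_Tg$ is a polynomial of degree $O(K)$ in these variables. Property 1 now applies with a bounded number of variables. Conditions (i) and (ii) are tested directly. □

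*Lemma 4:*

There is $\Lambda=K^{O(1)}$ with the following property. If the instance is regular, $X,Y\in Q^p$, and $m$ demand points are covered by exactly one of $X$ and $Y$, then

$$\big|(V-\hat V)(X)-(V-\hat V)(Y)\big|\le\Lambda\sqrt{m+1}.$$

*Proof:*

The $2p$ hyperplanes $h(x_j,\cdot)=0$ and $h(y_j,\cdot)=0$ cut the boxes into polytopes. Triangulate these into $K^{O(1)}$ simplices. By (ii), each simplex has $O(1)$ demand points on its boundary. On its interior, coverage by $X$ and coverage by $Y$ are both constant. Where they differ, $N(T)\le m+O(1)$. Sum (iii) over those simplices, and add $K^{O(1)}$ for the boundary points. □

*Definition 4: cell*

A cell is a product $R=R_1\times\dots\times R_p$ of closed axis-parallel cubes in $Q$. A demand point is *undecided* in $R$ if its ball meets some $R_j$ and contains none of them. The number of undecided points is $u(R)$.

*Lemma 5:*

Given $g$ and a cell $R$, a point $X_R\in R$ with $\hat V(X_R)\ge\sup_R\hat V-1$ can be found in $K^{O(p)}$ time.

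*Proof:*

Up to a null set, the uncovered part of a box $B$ is the polytope

$$\{z\in B:h(x_j,z)\le0\text{ for all }j\}.$$

Each of its possible vertices is the intersection of $d+1$ bounding hyperplanes, and so is a rational function of $X$ of bounded degree. Over all boxes, the signs of $K^{O(1)}$ polynomials of bounded degree determine which intersections exist, which are feasible, which coincide, and how each $(d+2)$-tuple of them is oriented.

There are $K^{O(p)}$ realizable sign patterns. On each, one fixed triangulation of every polytope is valid. Integrating $g$ over its simplices expresses $\hat V$ as a rational function of degree $K^{O(1)}$ in $dp$ variables.

For any $t$, Property 1 therefore finds $X\in R$ with $\hat V(X)\ge t$, or shows that there is none, in $K^{O(p)}$ time. Since $|\hat V|\le nK^{O(1)}$, bisection on $t$ takes $O(K)$ steps. □

Only undecided points can change their coverage within a cell. By Lemmas 4 and 5, a regular instance satisfies

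$$V(X_R)\le\max_RV\le V(X_R)+e(R),\qquad e(R)=1+\Lambda\sqrt{u(R)+1}. \tag{4}$$

### The algorithm

Put

$$\rho=\frac{\delta}{8K^4\beta},\qquad \gamma=\frac{\delta\rho^2}{10},\qquad \alpha=\frac{\gamma}{K^2}.$$

Let $s_0$ be the largest power of $1/K$ not exceeding $\alpha$. All these numbers are $K^{-O(1)}$.

Divide $Q$ into cubes of side $s_0$. A product of $p$ such cubes is a *root*. There are $K^{O(p)}$ roots. By (3), $h(\cdot,z)$ varies by at most $\gamma$ on each cube.

For a root with centre $(x_1^0,\dots,x_p^0)$, define the *frontier* of facility $j$ by

$$O_j=\{z:\ |h(x_j^0,z)|\le\gamma,\ \ h(x_k^0,z)\le\gamma\text{ for all }k\}.$$

Let $n_j$ be the largest $N(B)$, and $\nu_j$ the largest $\lambda(B)$, over boxes $B$ that meet $O_j$. Both are zero if there is no such box. The algorithm uses $n_j$. The non-random number $\nu_j$ is used only in the analysis.

*Algorithm for the modified problem*

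*Step 1:* Compute $g$. If the instance is not regular, solve it by enumeration and stop.

*Step 2:* Perform Steps 3–7 for each root, and return the best solution found.

*Step 3:* Let $\mathrm{loss}(j)$ be the total importance of the balls that meet the $j$th cube of the root and contain none of its other $p-1$ cubes. For the centre $y$ of any cube of the division of $Q$, let $\mathrm{gain}(y)$ be the total importance of the balls that contain $y$ and meet no cube of the root. If $\mathrm{gain}(y)>\mathrm{loss}(j)$ for some $y$ and $j$, abandon the root.

*Step 4:* Start a list containing only the root. Set $m=2^{\lceil\log_2n\rceil}$.

*Step 5:* For each $j$ set $s_j=2^{-t}s_0$, where $t$ is the least non-negative integer with $2^{-t}n_j\le m$. Subdivide the listed cells into cells with sides $(s_1,\dots,s_p)$.

*Step 6:* Compute $X_R$, $V(X_R)$ and $e(R)$ for each listed cell. Delete $R$ if $V(X_R)+e(R)<V(X_{R'})$ for some listed $R'$.

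*Step 7:* If $m>1$, halve $m$ and go to Step 5. Otherwise maximize $V$ exactly on each remaining cell, by enumeration applied to its undecided balls and the faces of its cubes.

The algorithm is always correct. If a root is abandoned in Step 3, every solution in it is improved by moving facility $j$ to $y$. By (4), Step 6 never deletes a cell that contains a best solution of its root.

### Separating the facilities

Call a root *separated* if the points $x_j^0$ are pairwise at least $\rho$ apart. Call it *light* if $\nu_j\le K^5$ for all $j$. Neither property depends on the noise.

*Lemma 6:*

Outside a negligible event, Step 3 abandons every root that is neither separated nor light.

*Proof:*

Fix such a root, with $|x_j^0-x_k^0|<\rho$ and $j\ne k$. Put $H(z)=\max_lh(x_l^0,z)$. Among the boxes meeting $\{|H|\le2K^2\rho\}$, let $B$ maximize $\nu=\lambda(B)$. This set contains every frontier, so $\nu>K^5$.

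A point counted in $\mathrm{loss}(j)$ lies in $Z$. It satisfies $h(x_j^0,z)\ge-\gamma$, and $h(x_l^0,z)\le\gamma$ for $l\ne j$. By (3), also $h(x_j^0,z)\le\gamma+K^2\rho$. Thus both $|H(z)|$ and $|h(x_j^0,z)|$ are at most $2K^2\rho$.

The second of these conditions defines a slab that occupies a fraction at most $4K^2\rho/\delta$ of any box. By Property 2, the points of $Z$ satisfying both conditions have $\lambda$-measure at most $8\beta\nu K^2\rho/\delta=\nu/K^2$. Lemma 1 gives

$$\mathrm{loss}(j)\le2\nu/K^2+K^2 .$$

Let $B'$ be $B$ with its last coordinate lowered by $K^2\delta$. Since $H$ has Lipschitz constant $O(K)$, we have $H<-\gamma$ on $B'$. So the balls represented in $B'$ meet no cube of the root.

These balls have squared radii at least $K^{-4}/2$, and their centres lie within $O(\delta)$ of a single cube centre $y$. Hence they all contain $y$. Property 2 gives $\lambda(B')\ge\nu/2$. By Lemma 1,

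$$\mathrm{gain}(y)\ge(\nu/4-K^2)/\kappa>\mathrm{loss}(j).$$

A union bound over the roots completes the proof. □

In a separated root, each facility has a part of its frontier to itself, and the demand there is about as dense as anywhere on that frontier.

*Lemma 7:*

Let the root be separated and $\nu_j>0$. There is a ball $A_j\subset\mathbb R^d$ of radius $\alpha$, within distance 1 of $Q$, such that for all $X$ in the root and all $z=(a,b)$ with $a\in A_j$:

(a) $h(x_j,z)-h(x_k,z)\ge5\gamma$ for every $k\ne j$;

(b) if $|h(x_j,z)|\le2\gamma$, then each $f_i(z)$ is within a factor 2 of the average of $f_i$ over one fixed box $B$ with $\lambda(B)=\nu_j$.

*Proof:*

Choose a box $B$ with $\lambda(B)=\nu_j$ that meets $O_j$, and a point $(a^0,b^0)\in B\cap O_j$. The function

$$\pi_k(a)=|a-x_k^0|^2-|a-x_j^0|^2=h(x_j^0,z)-h(x_k^0,z)$$

is affine in $a$. It satisfies $\pi_k(a^0)\ge-2\gamma$ and $\pi_k(x_j^0)\ge\rho^2$.

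Centre $A_j$ at $(1-\delta)a^0+\delta x_j^0$. There $\pi_k\ge8\gamma$. Moving within $A_j$ lowers this by at most $\gamma$, and moving the two facilities within their cubes lowers it by at most $2\gamma$. This proves (a).

In (b) we have $|a-a^0|=O(K\delta)$, and hence $|b-b^0|=O(K^2\delta)$. So $z$ and $B$ lie in one ball of Property 2. □

### Counting the nearly optimal cells

Fix a root and a value of $m$. Put $\mu_j=\min(1,m/\nu_j)$, with $\mu_j=1$ if $\nu_j=0$. A *shape* $(s_1,\dots,s_p)$ of a dyadic subdivision of the root is *admissible* if

$$K^{-4}s_0\mu_j\le s_j\le K^4s_0\mu_j\quad\text{for all }j. \tag{5}$$

There are $K^{O(p)}$ admissible shapes. Each has $(nK)^{O(p)}$ cells.

Call a cell *$\Delta$-good* if it contains a solution whose value is within $\Delta$ of the maximum of $V$ over the root. The next lemma is the central step.

*Lemma 8:*

Fix a separated or light root, a value of $m$ and an admissible shape. Let $\Delta=\Gamma\sqrt m$, where $1\le\Gamma\le K^{O(1)}$. The expected number of $\Delta$-good cells of this shape is $K^{O(p)}$.

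*Proof:*

A light root has only $K^{O(p)}$ cells of the shape, by (5). So let the root be separated.

Let $|A|$ denote the volume of a ball of radius $\alpha$ in $\mathbb R^d$. Choose $\Theta=K^{O(1)}$, with $\Theta\ge K^6$, so large that

$$M:=\Theta m|A|/\delta^{d+1}\ge K^6\Delta^2 .$$

Put

$$\tau_j=\Theta m/\nu_j,\qquad J=\{j:\nu_j>0,\ \tau_j\le\gamma\},\qquad \varepsilon=K^2\Delta/M\le K^{-4}.$$

For $j\notin J$, (5) gives $s_j\ge K^{-O(1)}$, so the $j$th cube has only $K^{O(1)}$ possible positions. For $j\in J$, (5) gives $K^2s_j\le\tau_j\le K^{O(1)}s_j$.

*A change of the data.* Fix a cell $R$ of the shape, with centre $(x_1,\dots,x_p)$. For $j\in J$ let

$$S_j=\{z:\ a\in A_j,\ -2\tau_j\le h(x_j,z)<-\tau_j\}.$$

Let $S_j'$ be $S_j$ with its last coordinate raised by $3\tau_j$. By Lemma 7(a) the balls $A_j$ are disjoint, so all these sets are disjoint. By Lemma 7(b), each has $\lambda$-measure between $M/2$ and $2M$.

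Move each demand point of $S_j$ to the corresponding point of $S_j'$, independently with probability $\varepsilon$. In the original variables, this slightly lowers its weight. Let $G$ be the total importance moved. Write $\mathbb P$ for the law of the original instance and $\mathbb P'$ for the law of the changed one.

*The change favours $R$.* By (3) and $K^2s_j\le\tau_j$, facility $j$ of any solution in $R$ covers all of $S_j'$ and none of $S_j$. By Lemma 7(a), no other facility of any solution in the root covers a point of either set. So every solution in $R$ gains exactly $G$.

Let $Y$ be any solution in the root. If $Y$ gains a point moved from $z\in S_j$, then $-3\tau_j\le h(y_j,z)<0$. Hence

$$|h(y_j,z)-h(x_j,z)|\le2\tau_j .$$

The difference on the left is $2a\cdot(y_j-x_j)$ plus a constant. Thus, for $y_j\ne x_j$, the location $a$ lies in a slab of width $2\tau_j/|y_j-x_j|$ determined by $y_j$ and $x_j$.

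Inside $A_j$ take $2d$ small balls of radius $\alpha/(4\sqrt d)$, displaced from its centre by $\pm\alpha/2$ along the coordinate axes. Every unit vector has a coordinate of absolute value at least $1/\sqrt d$. So every slab of width less than $\alpha/(2\sqrt d)$ misses one of the small balls.

By Lemma 7(b), the expected number of moved points located in a given small ball is $\Omega(\varepsilon M)=\Omega(K^2\Delta)$. Outside a negligible event, each small ball therefore holds more than $K\Delta$ moved points, of total importance greater than $\Delta$.

Put $t_j=4\sqrt d\,\tau_j/\alpha$. It follows that every $Y$ in the root with $|y_j-x_j|>t_j$ for some $j\in J$ gains less than $G-\Delta$. If $R$ was $\Delta$-good before the change, no such $Y$ is a maximizer afterwards.

Let $E_R$ be the event that every maximizer $Y$ of $V$ over the root satisfies $|y_j-x_j|\le t_j$ for all $j\in J$. We have shown that

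$$\mathbb P(R\text{ is }\Delta\text{-good})\le\mathbb P'(E_R)+e^{-\Omega(K)}. \tag{6}$$

*The change is statistically slight.* Under $\mathbb P'$ the points are independent, with densities $f_i(1+\theta_i)$. The function $\theta_i$ vanishes outside the sets $S_j$ and $S_j'$. By Property 2, $|\theta_i|\le2\varepsilon$. Hence

$$\sum_i\mathbb E\theta_i^2\le16p\varepsilon^2M=16pK^4\Delta^2/M\le1/K .$$

Since $\mathbb E\theta_i=0$, we have $\mathbb E'\theta_i=\mathbb E\theta_i^2$. Also $\mathbb E'\theta_i^2\le2\mathbb E\theta_i^2$. So under $\mathbb P'$ the sum $\sum_i\theta_i(z_i)$ has mean at most $1/K$, variance at most $2/K$, and terms bounded by $2K^{-4}$. By Bernstein's inequality it exceeds 1 with probability $e^{-\Omega(K)}$.

Whenever the sum is at most 1, the likelihood ratio $\prod_i(1+\theta_i(z_i))$ is less than 3. Therefore

$$\mathbb P'(E_R)\le3\,\mathbb P(E_R)+e^{-\Omega(K)}. \tag{7}$$

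*Counting.* For any instance, fix one maximizer $Y$ over the root. If $E_R$ holds and $j\in J$, the centre of $R_j$ is within $t_j\le K^{O(1)}s_j$ of $y_j$. So each cube of $R$ has $K^{O(1)}$ possible positions, whether or not $j\in J$. Thus $\sum_R\mathbb P(E_R)\le K^{O(p)}$. Summing (6) and (7) over the $(nK)^{O(p)}$ cells proves the lemma. □

*Theorem 2:*

The algorithm always solves (2). On a perturbed instance its expected time is $K^{O(p)}n+(Kn)^{O(1)}$. If conditions (ii) and (iii) are not tested in Step 1, the expected time is $K^{O(p)}n$, and the solution returned is optimal with probability at least $1-n^{-p}$.

*Proof:*

Correctness was shown after Step 7. By Lemma 3, the test costs $(Kn)^{O(1)}$, and omitting it affects the answer only on a negligible event. We bound the remaining work. It is never more than $(nK)^{O(p)}$, so negligible events may be ignored.

We may thus assume that the instance is regular, that the conclusion of Lemma 6 holds, and that Lemma 1 holds for every box. Then $\max(m,n_j)$ and $\max(m,\nu_j)$ differ by a factor at most $K^3$. So every shape used in Step 5 is admissible.

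Consider any cell $R$ of an admissible shape, with centre $X$. An undecided point lies in $Z$ and, for some $j$, in

$$O_j\cap\{z:|h(x_j,z)|\le K^2s_j\}.$$

The part of this set in $Z$ has $\lambda$-measure at most $4\beta\nu_jK^2s_j/\delta$. By (5), this is at most $K^{O(1)}m$. By Lemma 1 and a union bound, we may assume that $u(R)\le K^{O(1)}m$ for all such cells. Hence $2e(R)\le\Delta=\Gamma\sqrt m$ for a fixed $\Gamma=K^{O(1)}$.

Some listed cell $R^*$ contains a maximizer over the root. If $R$ survives Step 6, then

$$V(X_R)\ge V(X_{R^*})-e(R)\ge\max_{\rm root}V-e(R^*)-e(R).$$

So $R$ is $\Delta$-good. Sum Lemma 8 over all separated or light roots, all $O(\log n)$ values of $m$ and all admissible shapes. The expected total number of surviving cells is $K^{O(p)}$.

Each survivor produces at most $2^{dp}$ cells in the next round. Step 6 costs $K^{O(p)}n$ per cell. When $m=1$, a cell has $K^{O(1)}$ undecided points, so its enumeration costs $K^{O(p)}$. Computing $g$ costs $K^{O(1)}n$, as do Step 3 and the computation of the $n_j$ for each root. The total is $K^{O(p)}n$. □

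## THE p-CENTRE PROBLEM WITH OUTLIERS

In this version of (1), any $q$ demand points may be left out of the maximum.

*Theorem 3:*

For $q\le n/2$, there is an algorithm that always solves the problem with $q$ outliers and takes $K^{O(p)}n^{O(1)}$ expected time on a perturbed instance.

*Proof:*

Set all $c_i=1$. If $n<K^5$ or the instance is not in range, use enumeration. Otherwise apply Theorem 2, with $K^5$ in place of $\kappa$, at $F_0=K^{-5}$. If $n-q$ points can be covered, which is negligible by Lemma 2, use enumeration.

In the remaining case the optimum is a value $F(I)\in[K^{-5},K^3]$ with $|I|\le d+1$. Solve (2) at each such value, and take the least one at which $n-q$ points are covered.

To bound the time spent on $I$, condition on its points. Then $F_0=F(I)$ is fixed, and the other points retain their distribution. Theorem 2 extends to these at most $d+1$ fixed points as follows. Omit them from $g$, from the counts $N(\cdot)$ and $c(\cdot)$, and from condition (ii). Add their covered importance exactly to $\hat V$. Treat them as ordinary points in Steps 3, 6 and 7.

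They then contribute nothing to $V-\hat V$, and add $O(p)$ polynomials in Lemma 5. They raise $\mathrm{loss}(j)$ and $u(R)$ by at most $d+1$, which affects none of the estimates. They are not moved in Lemma 8.

Each of the $O(n^{d+1})$ sets $I$ therefore costs $K^{O(p)}n^{O(1)}$ in expectation. □

## A LOWER BOUND

Large balls in three dimensions have been used to prove lower bounds for $k$-median with penalties and prescribed candidate sites [13], and for domination in ball graphs [14]. Here the facilities may be placed anywhere. We confine them near two skew lines and then encode a clique with pairs of intervals, following the idea of the reduction for rectangle stabbing [15].

Under ETH, $k$-Clique on $N$ vertices has no algorithm of time $f(k)N^{o(k)}$ for any computable $f$ [16]. Under randomized ETH, the same holds for algorithms with bounded error.

*Theorem 4:*

Let $d\ge3$ and let $f$ be computable. Under ETH, neither (1) nor (2) can be solved in worst-case time $f(p)n^{o(p)}$. Under randomized ETH, neither can be solved in expected time $f(p)(\kappa n)^{o(p)}$ on perturbed instances.

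*Proof:*

We work in $\mathbb R^3$. Extra dimensions change nothing, because projecting the facilities onto $\mathbb R^3$ increases no distance to a demand point there.

Take a graph on $\{1,\dots,N\}$. Put $p=4k$, $\varepsilon=(CkN)^{-2}$ and $\eta=8N^2\varepsilon^2$, where $C$ is a large constant. We construct $O(k^2N^2)$ balls with two properties:

* if the graph has a $k$-clique, then $p$ points meet all the balls;
* otherwise $p$ points do not suffice, even when every radius is increased by $\eta$.

*Stations.* On each of the lines $\{(t,0,0)\}$ and $\{(0,t,1)\}$, place stations at $t=1,\dots,2k$. Around each station place four balls of radius $1/8$. Their centres are displaced from the station by $\pm(1/8-\eta)$ along the two coordinate directions perpendicular to the line. All four contain the points of the line within $N\varepsilon$ of the station.

The $4k$ groups of enlarged balls are mutually disjoint. So if $p$ points meet all the enlarged balls, each group contains exactly one of them, and it lies in all four balls. Such a point is within $3\eta$ of the line and within $\sqrt{\eta/2}=2N\varepsilon$ of its station.

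For the point at station $u$, with line coordinate $t$, round $(t-u)/\varepsilon$ to the nearest integer. Call the result $\phi_u$ on the first line and $\psi_u$ on the second. These integers lie in $[-2N,2N]$.

*Clauses.* For intervals $[l,r]$ and $[l',r']$, the inequality

$$P(x,y,z)=x^2+y^2+z^2-(l+r)x-(l'+r')y+(l'r'-lr-1)z+lr\le0$$

defines a ball. On the two lines, $P$ equals $(t-l)(t-r)$ and $(t-l')(t-r')$ respectively. So the ball meets the lines in exactly the two given intervals.

For integers $a,b$ of absolute value at most $2N+1$, we use the following intervals on the first line, and likewise on the second.

| Interval | Statement |
|---|---|
| $[u+a\varepsilon,\ u+\tfrac12]$ | $\phi_u\ge a$ |
| $[u-\tfrac12,\ u+b\varepsilon]$ | $\phi_u\le b$ |
| $[u+a\varepsilon,\ u+1+b\varepsilon]$ | $\phi_u\ge a$ or $\phi_{u+1}\le b$ |
| $[-1,0]$ | false |

The ball expresses the disjunction of its two statements. Indeed, suppose that a station's point lies in the enlarged ball. The gradient of $P$ is $O(k^2)$ near the stations, so $P\le O(k^2\eta)<\varepsilon/8$ at the nearest point of the line. Every interval has length at least $1/4$. The line coordinate is therefore at distance less than $\varepsilon/2$ from the interval, and its rounded value satisfies the statement. Conversely, points placed at $u+\phi_u\varepsilon$ and $u+\psi_u\varepsilon$ meet the ball of every true disjunction.

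*The clique.* For each odd $u$ impose

$$1\le\phi_u\le N,\qquad \phi_u\ge\phi_{u+1}\ge\psi_u\ge\psi_{u+1}\ge\phi_u .$$

An inequality $A\ge B$ in this chain is the conjunction, over integers $|a|\le2N$, of the clauses "$A\ge a$ or $B\le a-1$". All these clauses have the permitted form. The four variables are thus equal and name one vertex.

For distinct odd $u,u'$, and each ordered pair $(a,b)$ of equal or non-adjacent vertices, impose

$$\phi_u\ge a+1\ \text{ or }\ \phi_{u+1}\le a-1\ \text{ or }\ \psi_{u'}\ge b+1\ \text{ or }\ \psi_{u'+1}\le b-1 .$$

All the clauses hold exactly when the $k$ named vertices form a clique. This proves the two properties.

*Weights and noise.* The radii lie between $1/8$ and $O(k^2)$, and the centres have norm $O(k^2)$. Increase each radius by $\eta/2$, then translate and shrink the construction into the unit cube. Let $F_0$ be the least radius. Represent a ball of radius $r$ by a demand point at its centre, with weight $F_0/r$ and importance 1. Solving either (1) or (2) now decides $k$-Clique. This proves the first claim.

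For the second, take $\kappa=1/\sigma$ to be a sufficiently large fixed power of $kN$. With probability $1-o(1)$, the displacement of each centre plus the change in its radius is less than $\eta/2$ in the original units. The answer is then unchanged. Stopping the supposed algorithm after ten times its bound on expected time gives an algorithm for $k$-Clique with bounded error and time $f'(k)N^{o(k)}$. □

## CONCLUDING REMARKS

For perturbed data in a fixed dimension, the base of the exponential in $p$ need not be the number of demand points. It can be replaced by $p\kappa\log n$, and for $d\ge3$ the order of the exponent is then optimal under randomized ETH.

Our upper bounds require noise in the weights. They allow nominally equal weights, but make no claim about weights that remain exactly equal. The implied constants are large, and we report no computational results. We do not know whether the exponent in Theorem 2 can be reduced to $O(\sqrt p)$ in the plane, or whether optimality can also be certified in almost linear time.
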